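\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\kfcd}{\kappa_{\mathrm{fcd}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\title{A Short Complexity Proof for a Noise-Aware\\ Derivative-Free Trust-Region Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational quantum algorithms need classical optimizers that can work with noisy function values. Larson, Menickelly, and Shi proposed a model-based trust-region method for this purpose. Their main result says that the method reaches a gradient of norm $\epsilon$ in $\mathcal{O}(\epsilon^{-2})$ iterations with high probability, provided $\epsilon$ exceeds a multiple of the square root of the noise level. We give a short, self-contained proof. It uses one potential function: the optimality gap plus the distance, on a logarithmic scale, from the trust-region radius to a target radius. For bounded noise the potential falls in every iteration, so the bound holds surely. For subexponential noise one Chernoff bound finishes the proof. In the second case we state the hypotheses that the original proof uses tacitly, and we show that the result is false without them.
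\end{abstract}

\section{Introduction}

A variational quantum algorithm tunes the parameters of a quantum circuit by minimizing a cost function on a classical computer \cite{Cerezo}. Each value of the cost is estimated from finitely many measurements on imperfect hardware. The optimizer therefore sees noisy values, usually without derivatives, and cannot remove the noise at an affordable price.

Larson, Menickelly, and Shi \cite{LMS} designed a trust-region method for this situation. It interpolates the noisy values by a quadratic, keeps the sampling radius above a floor set by the noise level $\epsilon_f$, and adds a slack of order $\epsilon_f$ to the acceptance test. Their main result \cite[Theorems 5 and 6]{LMS} is an $\mathcal{O}(\epsilon^{-2})$ iteration bound with exponentially small failure probability. It is stated for $\epsilon>\kappa_1\sqrt{\epsilon_f}$ under bounded noise, and for $\epsilon>\kappa_2\sqrt{\epsilon_f+1/c}$ under subexponential noise of rate $c$. This paper concerns the proof of that result.

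\subsection{Existing Analyses}

The proof in \cite{LMS} has two layers. The first bounds the error of the model gradient through a pseudoinverse estimate and a Hessian estimate that rest on \cite[Chapter 5]{CSV}, followed by a case analysis on the radius. The second is an appeal to Cao, Berahas, and Scheinberg \cite[Theorems 4.11 and 4.18]{CBS}, where most of the work lies.

Following \cite{JSX}, the analysis in \cite{CBS} classifies iterations by whether the estimates are accurate, whether the step succeeds, and whether the radius is large. Counting lemmas relate the sizes of the classes. One concentration inequality then controls the number of accurate iterations, and another controls the accumulated noise. The more general framework of Scheinberg and Xie \cite{SX} keeps this classification. Dzahini, Shashaani, and Cartis \cite{DSC} have a direct count on the logarithmic scale of the radius, which gives expected and almost sure bounds when the noise can be reduced by sampling. For bounded noise alone, deterministic analyses of related trust-region methods appear in \cite{SN,CS} and \cite[Section 3.11]{BCS}.

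\subsection{Our Contribution}

We replace both layers and import no result from these works. The gradient and Hessian of the model are bounded together, by applying central differences to a single quadratic. The counting lemmas are replaced by a one-step inequality for a potential of the form
\[
\frac{f(\theta_k)-f_{\inf}}{w}+\Bigl|\log_{1/\gamma}\frac{\Delta_k}{\hat\delta}\Bigr|,
\qquad w\asymp\epsilon^2,\quad \hat\delta\asymp\epsilon .
\]
Up to a small noise term, the potential falls by one when the noise is benign and rises by at most one otherwise. Summing this inequality settles the bounded case, and one Chernoff bound settles the subexponential case.

The conclusions are somewhat stronger than those of \cite{LMS}. Under bounded noise the failure probability is zero. Under subexponential noise it is a single exponential in the number of iterations, without the extra term $\exp(-ct/4)$ of \cite[Theorem 6]{LMS}. The subexponential theorem needs hypotheses that \cite{LMS} uses but does not state; they form Assumption~\ref{as:type2} below.

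The ingredients have precedents. Potentials that penalize the logarithm of a step size that is too small or too large were used for evolution strategies by Akimoto, Auger, and Glasmachers \cite{AAG}. See also \cite{ES}, which studies the drift of that logarithm on nonconvex functions. Our potential adapts this idea, whereas the usual potential for stochastic trust regions involves $\Delta_k^2$ \cite{BCMS}. The passage from drift to an exponential tail is in the manner of Hajek \cite{Hajek}. Expanding the interpolation error in Lagrange polynomials is classical; see \cite{Powell}, \cite[Theorem 5.7]{CSV}, and \cite{Roberts}. Lemma~\ref{lem:step} is a form of the standard fact that an accurate model and a small radius produce a successful step.

\subsection{Paper Organization}

Section~\ref{sec:setting} describes the noise, the algorithm, and the assumptions. Section~\ref{sec:geometry} bounds the model error. Section~\ref{sec:theory} introduces the potential and proves the two theorems. Section~\ref{sec:discussion} lists what remains open, and Appendix~\ref{app} contains two counterexamples.

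\section{Setting}\label{sec:setting}

We wish to minimize $f:\Reals^d\to\Reals$. Norms are Euclidean for vectors and spectral for matrices, and $\cB(\theta,\Delta)$ is the closed ball of radius $\Delta$ about $\theta$. Let $N=(d+1)(d+2)/2$.

\subsection{A Noise Model}

\begin{defi}
A call to the \emph{oracle} at $\theta$ returns $\tilde f(\theta)=f(\theta)+e$, where the error $e$ is of one of two types.
\begin{description}
\item[Type 1.] $|e|\le\epsilon_f$ always.
\item[Type 2.] Conditionally on all that precedes the call, $\Prob[|e|>t]\le\exp(c(\epsilon_f-t))$ for every $t\ge0$.
\end{description}
Here $\epsilon_f\ge0$ and $c>0$ are constants. The error may be biased, and its law may depend on $\theta$.
\end{defi}

\subsection{Statement of the Algorithm}

Given values at the points of $\cX=\{x^0,\dots,x^p\}$, the \emph{minimum Frobenius norm interpolant} is the quadratic that takes these values and whose Hessian has least Frobenius norm. The set $\cX$ is \emph{poised} if the linear optimality system of this problem is nonsingular. The interpolant is then unique and depends linearly on the values. The \emph{Lagrange polynomial} $\ell_i$ is the interpolant of the indicator of $x^i$. A poised set is \emph{$\Lambda$-poised} in a ball if $|\ell_i|\le\Lambda$ on that ball for all $i$.

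The following is \cite[Algorithm 3]{LMS} with $\epsilon_f$ known, as it is in the theorems of that paper.

\begin{algo}\label{alg}
Fix $\theta_0\in\Reals^d$, $0<\Delta_0\le\Delta_{\max}$, $\eta_1,\eta_2,\gamma\in(0,1)$, $\kfcd\in(0,1]$, $c_s>1$, $\bar\Lambda>1$, and $r\ge2$. Put $\sigma=r\epsilon_f$. For $k=0,1,\dots$ do the following.
\begin{enumerate}
\item Choose a positive Lipschitz estimate $\tilde L_k\ge\sigma$, and set $\bar\Delta_k=\max\{\Delta_k,(\sigma/\tilde L_k)^{1/2}\}$.
\item Choose a set $\cX_k\subset\cB(\theta_k,c_s\bar\Delta_k)$ of at most $N$ points that is $\bar\Lambda$-poised in $\cB(\theta_k,\bar\Delta_k)$. Call the oracle at those points that have no stored value. Let $g_k$ and $H_k$ be the gradient and Hessian at $\theta_k$ of the interpolant $m_k$.
\item Find $s_k$ with $\|s_k\|\le\Delta_k$ and, reading $\|g_k\|/0$ as $\infty$,
\begin{equation}\label{eq:cauchy}
\pred_k:=-g_k^\top s_k-\tfrac12 s_k^\top H_ks_k\ \ge\ \frac{\kfcd}{2}\|g_k\|\min\Bigl\{\frac{\|g_k\|}{\|H_k\|},\Delta_k\Bigr\}.
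\end{equation}
\item Obtain values $\tilde f(\theta_k)=f(\theta_k)+e_k$ and $\tilde f(\theta_k+s_k)=f(\theta_k+s_k)+e_k^+$. If
\begin{equation}\label{eq:test}
\tilde f(\theta_k)-\tilde f(\theta_k+s_k)+\sigma\ \ge\ \eta_1\pred_k,
\end{equation}
\emph{accept} the step: $\theta_{k+1}=\theta_k+s_k$. Otherwise set $\theta_{k+1}=\theta_k$.
\item If the step is accepted and $\|g_k\|\ge\eta_2\Delta_k$, \emph{expand}: $\Delta_{k+1}=\min\{\Delta_k/\gamma,\Delta_{\max}\}$. Otherwise \emph{contract}: $\Delta_{k+1}=\gamma\Delta_k$.
\end{enumerate}
\end{algo}

In \cite{LMS}, Step 2 is carried out by pruning the previous set, adding nearby points, and exchanging points until the set is $\bar\Lambda$-poised. We use only the properties listed in Step 2, so any such procedure is covered. The test \eqref{eq:test} is the ratio test of \cite{LMS} with its denominator cleared.

\subsection{Assumptions}

\begin{assumption}\label{as:f}
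The gradient $\nabla f$ is $L$-Lipschitz on $\Reals^d$, and $f\ge f_{\inf}$.
\end{assumption}

\begin{assumption}\label{as:L}
For each $k$, $\tilde L_k\le L$ and $\nabla f$ is $\tilde L_k$-Lipschitz on $\cB(\theta_k,c_s\bar\Delta_k)$.
\end{assumption}

The proofs in \cite{LMS} take $\tilde L_k=L$, with $L$ enlarged so that $L\ge\sigma$. That choice satisfies Assumption~\ref{as:L}. For Type 1 noise nothing more is needed, and stored values may be reused without limit. For Type 2 noise we add the following.

\begin{assumption}\label{as:type2}
\textup{(a)} $p_0:=1-2\exp(c(\epsilon_f-\sigma/2))>1/2$.
\textup{(b)} The two values in \eqref{eq:test} come from new oracle calls.
\textup{(c)} For some integer $W\ge1$, a value obtained in iteration $j$ is discarded before iteration $j+W$.
\end{assumption}

These conditions are not printed in \cite[Theorem 6]{LMS}, but its proof depends on all three. It invokes a bound from \cite{CBS} that requires $2p_0+2p_1-3>0$ for a probability $p_1$, and this forces (a). The algorithm to which that bound applies satisfies (b). Finally, \cite[Lemma 2]{LMS} treats every interpolated value as a new draw, which is (c) with $W=1$. We allow any $W$. Appendix~\ref{app} shows that the theorem is false if (a) or (b) is omitted.

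\section{Geometry of Interpolation Sets}\label{sec:geometry}

Fix $\mu\ge1$, to be chosen later. Call the model $m_k$ \emph{accurate} if each value it interpolates has error at most $\mu\sigma$ in absolute value. Put
\[
K=N\bar\Lambda\,(c_s^2/2+\mu)\,L,\qquad h=\sqrt{\sigma/L}.
\]
Note that $K\ge L$, and that $h\le1$ because $\sigma\le\tilde L_k\le L$. Assumptions~\ref{as:f} and~\ref{as:L} are in force from now on.

\begin{lemma}\label{lem:model}
If $m_k$ is accurate, then $\|g_k-\nabla f(\theta_k)\|\le K\max\{\Delta_k,h\}$ and $\|H_k\|\le4K$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first-order Taylor polynomial of $f$ at $\theta_k$. Its Hessian is zero, so it is its own interpolant. By linearity,
\[
q:=m_k-\tau=\sum_i\bigl(\tilde f(x^i)-\tau(x^i)\bigr)\ell_i .
\]
Each coefficient has absolute value at most $\tilde L_kc_s^2\bar\Delta_k^2/2+\mu\sigma$, and $\sigma\le\tilde L_k\bar\Delta_k^2$. Hence $|q|\le(K/L)\tilde L_k\bar\Delta_k^2$ on $\cB(\theta_k,\bar\Delta_k)$. Central differences are exact for quadratics, so for $\|s\|=\bar\Delta_k$,
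\begin{align*}
2s^\top(g_k-\nabla f(\theta_k))&=q(\theta_k+s)-q(\theta_k-s),\\
s^\top H_ks&=q(\theta_k+s)-2q(\theta_k)+q(\theta_k-s).
\end{align*}
Therefore $\|g_k-\nabla f(\theta_k)\|\le(K/L)\tilde L_k\bar\Delta_k$ and $\|H_k\|\le4(K/L)\tilde L_k\le4K$. Finally, $\tilde L_k\bar\Delta_k=\max\{\tilde L_k\Delta_k,(\sigma\tilde L_k)^{1/2}\}\le L\max\{\Delta_k,h\}$.
\end{proof}

This is the only place where we use that $\tilde L_k$ is a valid Lipschitz constant. Arbitrary estimates in an interval $[L_-,L]$ with $L_->0$ work as well, after replacing $c_s^2$ by $c_s^2L/L_-$ in $K$.

\section{Theoretical Results}\label{sec:theory}

Fix $a\in(0,1/4]$, also to be chosen later, and define
\begin{gather*}
M=\max\Bigl\{\eta_2,\frac{8K}{(1-\eta_1)\kfcd}\Bigr\},\qquad
b=\frac{\eta_1\eta_2\kfcd}{4}\min\Bigl\{\gamma,\frac{\eta_2}{4K}\Bigr\},\\
Q=\frac{L}{ab},\qquad
\kappa=\frac{K+M}{\sqrt L}\max\Bigl\{1,\sqrt Q,\frac{Q}{\Delta_{\max}}\Bigr\}.
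\end{gather*}
These constants depend only on $d$, $L$, $\mu$, $a$, and the parameters of the algorithm other than $r$. Throughout this section $\epsilon>\kappa\sqrt\sigma$, and
\[
\delta=\frac{\epsilon}{K+M},\qquad \hat\delta=\min\{\delta,\Delta_{\max}\},\qquad w=b\,\delta\hat\delta .
\]
The choice of $\kappa$ gives $\delta\ge h$, $\delta^2\ge Qh^2$, and $\delta\Delta_{\max}\ge Qh\ge Qh^2$. Since $bQh^2=\sigma/a$, we obtain the only two consequences of $\epsilon>\kappa\sqrt\sigma$ that we need:
\begin{equation}\label{eq:floor}
h\le\delta\qquad\text{and}\qquad\sigma\le aw .
\end{equation}

Call iteration $k$ \emph{good} if $m_k$ is accurate and $e_k^+-e_k\le\sigma$. Let $G_k$ be the indicator of this event.

\begin{lemma}\label{lem:step}
Suppose that iteration $k$ is good and $\|\nabla f(\theta_k)\|>\epsilon$.
\begin{enumerate}
\item[\textup{(i)}] If $\Delta_k\le\delta$, then the iteration expands.
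\item[\textup{(ii)}] If the iteration expands and $\Delta_k>\gamma\hat\delta$, then $\eta_1\pred_k\ge2w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:model} and \eqref{eq:floor}, the gradient error is at most $K\delta$. Thus $\|g_k\|\ge\epsilon-K\delta=M\delta\ge\eta_2\Delta_k$. Since $\|H_k\|\le4K\le M$, \eqref{eq:cauchy} gives $\pred_k\ge\kfcd M\delta\Delta_k/2$, and so $(1-\eta_1)\pred_k\ge4K\delta\Delta_k$. By Taylor's theorem,
\[
f(\theta_k)-f(\theta_k+s_k)\ge\pred_k-K\delta\Delta_k-\tfrac12(L+4K)\Delta_k^2\ge\pred_k-4K\delta\Delta_k\ge\eta_1\pred_k .
\]
Adding $e_k-e_k^++\sigma\ge0$ to the left side yields \eqref{eq:test}.

(ii) We have $\|g_k\|\ge\eta_2\delta$. This follows from the proof of (i) if $\Delta_k\le\delta$, and from Step 5 otherwise. By \eqref{eq:cauchy},
\[
\eta_1\pred_k\ge\frac{\eta_1\kfcd}{2}\,\eta_2\delta\min\Bigl\{\frac{\eta_2\delta}{4K},\gamma\hat\delta\Bigr\}\ge2b\,\delta\hat\delta=2w .\qedhere
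\]
\end{proof}

We now define the potential:
\[
\Phi_k=\frac{f(\theta_k)-f_{\inf}}{w}+|J_k|\ \ge0,\qquad\text{where}\quad J_k=\Bigl\lceil\log_{1/\gamma}\frac{\Delta_k}{\hat\delta}\Bigr\rceil .
\]
Its initial value is deterministic. When $\delta\le\Delta_{\max}$,
\[
\Phi_0\le\frac{(K+M)^2(f(\theta_0)-f_{\inf})}{b\,\epsilon^2}+\Bigl|\log_{1/\gamma}\frac{(K+M)\Delta_0}{\epsilon}\Bigr|+1,
\]
and $\Phi_0$ does not increase with $\epsilon$ once $\delta\ge\Delta_{\max}$. Hence $\Phi_0=\mathcal{O}(\epsilon^{-2})$ on the whole nontrivial range $\epsilon<\|\nabla f(\theta_0)\|$.

\begin{lemma}\label{lem:pot}
Let $n_k=(\sigma+|e_k|+|e_k^+|)/w$. If $\|\nabla f(\theta_k)\|>\epsilon$, then
\[
\Phi_{k+1}-\Phi_k\le1-2G_k+n_k .
\]
\end{lemma}

\begin{proof}
The first term of the potential is unchanged by a rejected step. By \eqref{eq:test}, an accepted step raises it by at most $n_k-\eta_1\pred_k/w\le n_k$. The second term changes by at most one. This proves the claim when $G_k=0$. When $G_k=1$ there are three possibilities.
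\begin{itemize}
\item The iteration contracts. Then $\Delta_k>\hat\delta$ by Lemma~\ref{lem:step}(i). So $J_k\ge1$ and $|J_{k+1}|=|J_k|-1$.
\item It expands and $\Delta_k\le\gamma\hat\delta$. Then $J_k\le-1$ and $\Delta_{k+1}=\Delta_k/\gamma$, because $\hat\delta\le\Delta_{\max}$. Again $|J_{k+1}|=|J_k|-1$.
\item It expands and $\Delta_k>\gamma\hat\delta$. By Lemma~\ref{lem:step}(ii), the first term rises by at most $n_k-2$.
\end{itemize}
In each case $\Phi_{k+1}-\Phi_k\le n_k-1$.
\end{proof}

Summing over $k$ and using $\Phi_T\ge0$, we find that on every run
\begin{equation}\label{eq:master}
\min_{0\le k\le T-1}\|\nabla f(\theta_k)\|>\epsilon
\quad\Longrightarrow\quad
\Phi_0+\sum_{k=0}^{T-1}(1-2G_k+n_k)\ge0 .
\end{equation}
Both theorems follow from this implication.

\begin{theorem}\label{thm:bounded}
Suppose that Assumptions~\ref{as:f} and~\ref{as:L} hold and that the oracle is of Type 1. Take $\mu=1$, $a=1/4$, and $\kappa_1=\kappa\sqrt r$. For every $\epsilon>\kappa_1\sqrt{\epsilon_f}$ and every integer $T>2\Phi_0=\mathcal{O}(\epsilon^{-2})$, each run of Algorithm~\ref{alg} satisfies
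\[
\min_{0\le k\le T-1}\|\nabla f(\theta_k)\|\le\epsilon .
\]
\end{theorem}

\begin{proof}
All errors are at most $\epsilon_f\le\sigma/2$ in absolute value. Hence $G_k=1$ and $n_k\le2\sigma/w\le1/2$ for all $k$. The sum in \eqref{eq:master} is then at most $-T/2<-\Phi_0$.
\end{proof}

\begin{theorem}\label{thm:subexp}
Suppose that Assumptions~\ref{as:f}--\ref{as:type2} hold and that the oracle is of Type 2. Let $0<\beta\le2p_0-1$. Take $\nu=\log_2(3N+6)$, $a=\beta/(2+4\nu)$, $\mu=W/a$, and $\kappa_2=\kappa\sqrt r$. For every $\epsilon>\kappa_2\sqrt{\epsilon_f}$, and hence for every $\epsilon>\kappa_2\sqrt{\epsilon_f+1/c}$, Algorithm~\ref{alg} satisfies
\[
\Prob\Bigl[\min_{0\le k\le T-1}\|\nabla f(\theta_k)\|\le\epsilon\Bigr]\ge1-\exp\bigl(-\beta^2T/160\bigr)
\]
for all integers $T\ge8\Phi_0/\beta=\mathcal{O}(\epsilon^{-2})$.
\end{theorem}

\begin{proof}
Assumption~\ref{as:type2}(a) implies $\sigma>0$. Let $Z_k$ be the largest value of $2|e|/\sigma$ over the at most $N+2$ oracle calls made in iteration $k$. Let $I_k$ be the indicator of $e_k^+-e_k\le\sigma$.

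By \eqref{eq:floor} and Assumption~\ref{as:type2}(b), $n_k\le a(1+Z_k)$. An inaccurate model uses a value from an iteration $j$ with $Z_j>2\mu$, and each iteration supplies values to at most $W$ models. So among the first $T$ models at most $W\sum_{j<T}Z_j/(2\mu)=\frac a2\sum_{j<T}Z_j$ are inaccurate. Since $G_k=I_k$ when $m_k$ is accurate, \eqref{eq:master} shows that failure implies
\begin{equation}\label{eq:Y}
\sum_{k<T}Y_k\ge-\Phi_0,\qquad\text{where}\quad Y_k=1-2I_k+V_k,\quad V_k=a(1+2Z_k).
\end{equation}

Write $\E_k$ for expectation conditional on all that precedes iteration $k$. Each of $|e_k|$ and $|e_k^+|$ exceeds $\sigma/2$ with conditional probability at most $(1-p_0)/2$. Hence $\E_k[1-2I_k]\le1-2p_0\le-\beta$. Next, by Assumption~\ref{as:type2}(a), a single call satisfies, conditionally on its past,
\[
\Prob[\,2|e|/\sigma>u\,]\le\exp\bigl(cu(\epsilon_f-\sigma/2)\bigr)\le4^{-u}\qquad(u\ge1).
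\]
The conditional mean of $2^{2|e|/\sigma}$ is therefore at most $2+\int_2^\infty y^{-2}\,dy<3$. Summing over the calls gives $\E_k2^{Z_k}\le3(N+2)=2^\nu$. Since $2a\le\ln2$, Jensen's inequality yields $\E_k\exp(V_k)\le\exp(a+2a\nu)=\exp(\beta/2)$, and in particular $\E_kV_k\le\beta/2$. Thus
\[
\E_kY_k\le-\beta/2,\qquad \E_k\exp|Y_k|\le\exp(1+\beta/2)<5 .
\]

For $0\le\lambda\le1$, the power series gives $\exp(\lambda y)\le1+\lambda y+\lambda^2\exp|y|$. With $\lambda=\beta/20$,
\[
\E_k\exp(\lambda Y_k)\le1-\lambda\beta/2+5\lambda^2=1-\beta^2/80 .
\]
By successive conditioning and Markov's inequality, the event \eqref{eq:Y} has probability at most $\exp(\beta\Phi_0/20-\beta^2T/80)$. This is at most $\exp(-\beta^2T/160)$ when $T\ge8\Phi_0/\beta$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:bounded} implies \cite[Theorem 5]{LMS}. Theorem~\ref{thm:subexp} implies the bound of \cite[Theorem 6]{LMS} for all values of its parameter $t>0$ at once. The constant $\kappa$ depends on the noise only through the margin $\beta$ and the normalization $L\ge\sigma$. For example, the slack $\sigma=2\epsilon_f+(2\ln8)/c$ gives $p_0=3/4$, and with $\beta=1/2$ the threshold $\kappa\sqrt\sigma$ is at most $\kappa\sqrt{5(\epsilon_f+1/c)}$.
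\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:bounded} uses only that all errors in the first $T$ iterations are at most $\sigma/2$ in absolute value. For Type 2 noise without Assumption~\ref{as:type2}, and so with unlimited reuse of values, a union bound shows that its conclusion holds with probability at least $1-(N+2)T\exp(c(\epsilon_f-\sigma/2))$.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have derived the complexity bounds of \cite{LMS} from a one-step inequality. A good iteration either moves the radius toward its target or lowers the objective by an amount of order $\epsilon^2$. Any other iteration does a limited amount of harm, whatever its model looks like. In particular, no bound on the Hessians of inaccurate models is needed. The theorems of \cite{CBS} assume a bound in every iteration, which interpolation of unbounded noise does not provide.

Some questions remain. We have not optimized the dependence of the constants on $d$, $\beta$, and $W$. We do not know whether the age limit in Assumption~\ref{as:type2}(c) can be dropped for the particular point-selection rules of \cite{LMS}. Like the theory in \cite{LMS}, our results do not cover the heuristics that its \texttt{ANATRA} code adds to Algorithm~\ref{alg}.

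\appendix
\section{Two Counterexamples}\label{app}

The statement of \cite[Theorem 6]{LMS} implies that the failure probability tends to zero as $T\to\infty$. We show that this can fail when part (a) or part (b) of Assumption~\ref{as:type2} is omitted. One may take $f(\theta)=\|\theta\|^2/2$ with $\theta_0$ far from the origin, so that $\|\nabla f(\theta_0)\|$ exceeds any proposed threshold.

\begin{proposition}
Let $f$ satisfy Assumption~\ref{as:f}, and fix $\theta_0$, $\epsilon_f$, and $c$. In each of the following cases there is a Type 2 oracle for which, with positive probability, $\theta_k=\theta_0$ for all $k$.
\begin{enumerate}
\item[\textup{(i)}] The parameter $r$ is arbitrary, and the test \eqref{eq:test} keeps using the first value obtained at $\theta_0$ while $\theta_k=\theta_0$.
\item[\textup{(ii)}] No value is ever reused, and $r=2$.
\end{enumerate}
\end{proposition}

\begin{proof}
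(i) Take $D>f(\theta_0)-f_{\inf}+\sigma$. Let the oracle be exact except at $\theta_0$, where the error is $-D$ with probability $\exp(-cD)$ and zero otherwise. This oracle is of Type 2. If the first error at $\theta_0$ is $-D$, then the left side of \eqref{eq:test} is negative for every nonzero step.

(ii) Let the error be $\epsilon_f$ away from $\theta_0$ and $-\epsilon_f-X$ at $\theta_0$, where $X$ is exponential with rate $c$ and is drawn independently at each call. This oracle is of Type 2. Let $X_k$ be the draw that enters $e_k$, and let $C$ bound $\|\nabla f\|$ on $\cB(\theta_0,\Delta_0)$. Suppose that $\theta_k=\theta_0$, $\Delta_k=\gamma^k\Delta_0$, and $X_k>C\Delta_k$. If $s_k\ne0$, the left side of \eqref{eq:test} is at most $C\Delta_k-X_k<0$. If $s_k=0$, then $g_k=0$ by \eqref{eq:cauchy}. Either way $\theta_{k+1}=\theta_0$ and the iteration contracts. So the iterate never moves with probability at least
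\[
\prod_{k\ge0}\exp(-cC\gamma^k\Delta_0)=\exp\bigl(-cC\Delta_0/(1-\gamma)\bigr)>0 .\qedhere
\]
\end{proof}

\end{document}
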